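# Interval Predictors for Unknown Linear Systems: Reliability without Mixing Rates or Scale Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to predict an interval for the next output of an unknown linear system in steady state. The system may have any square-summable impulse response, and need not be described by the $n$ regressors in use. It is driven by independent channels of zero-mean i.i.d. noise with finite variance, possibly discrete or heavy-tailed. We construct a randomized predictor that covers the next output with probability at least $1-\epsilon$ after $O((n^2\log 2n+\log(1/\epsilon))/\epsilon)$ observations. Its mean half-width is at most a prescribed factor, larger than one, times the smallest root-mean-square error that a fixed linear predictor attains on its worst fraction $\epsilon$ of outcomes. The implied constant depends only on this factor and on one non-degeneracy parameter of the noise. The factor $n^2$ is necessary. The proof rests on a doubling inequality. Once a record has length of order $n\log 2n$, doubling it multiplies the sample Gram matrix by at most $\exp(O(n\log 2n))$ in all directions at once, with any fixed confidence and whatever the linear system.

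**Keywords:** Prediction, Set-valued maps, Dependent observations, Turán inequality.

## 1 Introduction

Can the reliability of a prediction interval be certified from one trajectory, when nothing is known about the memory of the system that produced it? For independent observations, Calafiore and Campi [3] showed that an interval model fitted by linear programming misses a new output with probability at most $(n+2)/(N+1)$. Here $n$ is the number of regressors and $N$ the number of observations, and the unknown system does not appear. Their bound for dependent observations is of a different kind. It contains the mixing coefficients of the process, and it concerns a test datum independent of the record. The difficulty is real: for every $N>n$ there are stationary Gaussian processes on which the narrowest consistent model of constant width misses the next output with probability arbitrarily close to one (Section 5).

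Later guarantees also contain quantities that describe the system. The analysis in [4] allows for a finite range of dependence. For split conformal intervals, the loss of coverage is bounded through mixing coefficients [2] or functional dependence measures [17], and the bounds for misspecified regression in [19] hold after a time that depends on mixing. Mixing is avoided in [8], [14] for finite-dimensional systems, with bounds that involve their order and parameters. On-line methods control the frequency of misses on arbitrary sequences [9], but the width guarantees of [15] require a range and a resolution. In on-line regression, scale enters through the log-determinant of the sample Gram matrix. For arbitrary regressors with $n\ge2$ this dependence cannot be removed [5]. The same paper removes it under a smoothness condition on the conditional laws of the regressors.

This paper shows that, for linear systems, none of these quantities is needed. The key result (Theorem 1) bounds the growth of the sample Gram matrix between times $m$ and $2m$. It holds for every square-summable impulse response and every i.i.d. noise with zero mean and finite variance, and also for a class of martingale noises. Its constant depends on one parameter of the noise. From it we obtain a predictor whose reliability and width are guaranteed after about $n^2\log(2n)/\epsilon$ observations (Theorem 2). To our knowledge, no earlier result gives both guarantees uniformly over this class.

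Theorem 1 is a random counterpart of Turán's inequality for sums of $n$ exponentials [6, Lemma 12.1]. Its closest relatives are the lemma of [8] that expresses a state as a small combination of past states, and the reduction in [1] from a general spectrum to finitely many frequencies. The new difficulty is that a combination of regressors chosen from the data may cancel components of arbitrarily different sizes. We handle it by discretizing a family of orthogonal projections, which is bounded and algebraic, in place of the parameter vectors. The predictor uses two known devices: feedback on the misses as in [9], and averaging over window lengths as in [11].

The model class and the predictor are described in Section 2, and the main results are in Section 3. Section 4 extends the guarantee to nonlinear outputs, at the price of the logarithm of one scale ratio. Section 5 shows that order $n^2$ observations are necessary.

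## 2 Interval predictors and linear processes

As in [3], we observe $D_N\doteq\{x(k)\}_{k=1}^N$, where $x(k)\doteq[\varphi^T(k)\ y(k)]^T$, $\varphi(k)\in\mathbb R^n$ and $y(k)\in\mathbb R$. An interval predictor model (IPM) is a map $\varphi\mapsto\mathcal I(\varphi)$ whose values are intervals.

We first describe the noise. Let $\{\xi_i\}_{i\in\mathbb Z}$ be uncorrelated zero-mean random variables with variances at most one, and write $\xi(v)\doteq\sum_i v_i\xi_i$ for $v\in\ell^2$.

**Definition 1** *The noise is $\nu$-regular, $\nu>0$, if every finite orthonormal family $v_1,\dots,v_j$ in $\ell^2$ satisfies*

$$E\exp\Big(-\sum_{t=1}^j\xi(v_t)^2\Big)\le e^{-\nu j}.\tag{1}$$

Estimates of this type are known, see [13], [18]. The following version is proved in the Appendix.

**Proposition 1** *Let $\kappa\in(0,1]$. The noise is $(\kappa/8)^4$-regular in each of the following cases.*

*(a) The $\xi_i$ are independent and $E|\xi_i|\ge\kappa$.*

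*(b) The $\xi_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E[\xi_i^2\mid\mathcal F_{i-1}]\ge\kappa^2$ and $E[e^{t\xi_i}\mid\mathcal F_{i-1}]\le e^{t^2/2}$ for all real $t$.*

After normalization, (a) covers every i.i.d. sequence with zero mean and finite positive variance.

**Definition 2** *A vector process $\{x(k)\}_{k\in\mathbb Z}$ is $\nu$-linear if $x(k)=\sum_i b_i(k)\xi_i$, where the noise is $\nu$-regular, the vectors $b_i(k)$ are deterministic and square-summable in $i$, and $\sum_i b_i(k)b_i^T(l)$ depends only on $k-l$.*

The main example is

$$x(k)=\sum_l H_l\,u(k-l),\qquad \sum_l\|H_l\|^2<\infty,$$

where the entries of the vectors $u(k)$, listed in time order, satisfy (a) or (b). This includes stable ARMAX and state-space systems of any order, in open or closed loop, and systems with long memory. The regressors may be any delayed or filtered versions of the signals. If the channels of $u$ are independent and each is i.i.d., the process is also strictly stationary. Moreover, every zero-mean stationary Gaussian process is $\frac12$-linear, as one sees by expanding it in an orthonormal basis of its linear span.

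Widths will be compared with the following quantity.

**Definition 3** *For a strictly stationary process, let $e_\theta\doteq y(1)-\theta^T\varphi(1)$ and*

$$W_\epsilon(\theta)^2\doteq\inf_{c\ge0}\Big\{c+\frac1\epsilon E(e_\theta^2-c)_+\Big\},\qquad W_\epsilon\doteq\inf_{\theta\in\mathbb R^n}W_\epsilon(\theta).$$

Thus $W_\epsilon(\theta)$ is the root-mean-square error of $\theta$ on its worst fraction $\epsilon$ of outcomes, and $Ee_\theta^2\le W_\epsilon(\theta)^2$. If some model $|y-\theta^T\varphi|\le\gamma$ is almost surely consistent with the data, then $W_\epsilon\le\gamma$. If $e_\theta$ is zero-mean Gaussian with variance $\sigma^2$, then $W_\epsilon\le\sigma\sqrt{z_\epsilon^2+2}$, where $z_\epsilon$ is the standard normal quantile of order $1-\epsilon/2$. The exact interval around this predictor has half-width $\sigma z_\epsilon$.

### 2.1 Model construction

Let $S_k\doteq\sum_{i=1}^k\varphi(i)\varphi^T(i)$. The *leverage* $g_k$ is the least $g\ge0$ such that

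$$(a^T\varphi(k))^2\le g\,a^TS_{k-1}a\quad\text{for all }a\in\mathbb R^n,$$

with $g_k=\infty$ if there is none. It equals $\varphi^T(k)S_{k-1}^{-1}\varphi(k)$ when the inverse exists. Put $\bar g_k\doteq\min(g_k,1)$.

Fix $\epsilon\in(0,1)$ and a tolerance $\eta\in(0,1]$, and set

$$m\doteq\Big\lfloor\frac{N+1}2\Big\rfloor,\qquad \alpha\doteq\frac1{\eta\epsilon},\qquad \epsilon'\doteq\frac{\epsilon}{(1+\eta)^3}.$$

We use least squares, giving weight $\alpha$ to missed observations. Let $w_1=\dots=w_m=1$, and

$$J_k\doteq\min_\theta\sum_{i=1}^k w_i\,(y(i)-\theta^T\varphi(i))^2,\qquad \rho_{m+1}\doteq\eta^2\epsilon J_m.\tag{2}$$

For $k=m+1,\dots,2m$, proceed as follows.

1. Let $\hat\theta_k$ be the minimizer of least norm in $J_{k-1}$. Predict the interval with center $\hat\theta_k^T\varphi(k)$ and half-width $\gamma_k\doteq\sqrt{\rho_k(1+\alpha\bar g_k)}$.
2. If $y(k)$ falls outside this interval and $g_k\le1$, set $M_k=1$ and $w_k=\alpha$. Otherwise set $M_k=0$ and $w_k=1$.
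3. Set $\rho_{k+1}=\rho_k\,(1+\eta(M_k-\epsilon'))$.

To obtain an IPM from $D_N$, draw $T$ uniformly from $\{m,\dots,2m-1\}$, independently of the process. Run the recursion on the last $T$ observations, renumbered $1,\dots,T$. Let $\hat{\mathcal I}_N(\varphi)$ be the interval that it predicts at step $T+1$ for the regressor $\varphi$, and let $\hat\gamma$ be the half-width of $\hat{\mathcal I}_N(\varphi(N+1))$. The construction uses only $\epsilon$, $\eta$ and the data.

## 3 Reliability of IPMs for linear systems

We begin with the property of linear processes on which the reliability bound rests. Its proof is in the Appendix.

**Theorem 1 (Doubling inequality)** *For each $\nu>0$ there is a constant $C_0$ with the following property. Let $\{\varphi(k)\}$ be a $\nu$-linear process in $\mathbb R^n$, let $\delta\in(0,1)$, and put $K\doteq C_0\,n\log(2n/\delta)$. Then, for every $m\ge K$,*

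$$\mathrm{Prob}\{S_{2m}\preceq e^{K}S_m\}\ge1-\delta.$$

No excitation condition is imposed, and $S_m$ may be singular. Let $\Lambda_m$ be the least $\Lambda\ge0$ with $S_{2m}\preceq e^\Lambda S_m$, or $\infty$ if there is none.

**Corollary 1** *For a $\nu$-linear process in $\mathbb R^n$ and every $m\ge1$,*

$$E\min(\Lambda_m,m)\le3C_0\,n\log 2n,\qquad E\sum_{k=m+1}^{2m}\bar g_k\le6C_0\,n^2\log 2n.\tag{3}$$

**Proof.** For every $\delta$, the probability that $\min(\Lambda_m,m)>K$ is at most $\delta$. This is Theorem 1 if $K\le m$, and it is trivial otherwise. Integration gives $E\min(\Lambda_m,m)\le C_0n(\log 2n+1)$, hence the first bound.

If $\Lambda_m<\infty$, the matrices $S_m,\dots,S_{2m}$ have a common range. Taking determinants on that range,

$$\prod_{k=m+1}^{2m}(1+g_k)=\frac{\det S_{2m}}{\det S_m}\le e^{n\Lambda_m}.$$

Since $\bar g_k\le2\log(1+g_k)$ and $\bar g_k\le1$, we have $\sum\bar g_k\le2n\min(\Lambda_m,m)$ in all cases. □

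The main result on reliability is the following.

**Theorem 2** *For each $\nu>0$ there is a constant $C_1$ with the following property. Let $\{x(k)\}$ be strictly stationary and $\nu$-linear, let $\epsilon\in(0,1)$ and $\eta\in(0,1]$, and suppose that*

$$N\ge\frac{C_1}{\eta^2\epsilon}\Big(n^2\log 2n+\log\frac1{\eta\epsilon}\Big).\tag{4}$$

*Then the IPM of Section 2.1 satisfies*

$$\mathrm{Prob}\{y(N+1)\in\hat{\mathcal I}_N(\varphi(N+1))\}\ge1-\epsilon,\qquad E\hat\gamma\le(1+\eta)^4\,W_\epsilon,\tag{5}$$

*where probability and expectation refer to the trajectory and to $T$.*

**Proof.** The idea is that each miss increases $\rho_k$, while the doubling inequality limits how far $\rho_k$ can grow.

By stationarity, the probability of a miss and the mean half-width are the averages of the same quantities over the steps $k=m+1,\dots,2m$ of one run on $x(1),\dots,x(2m)$. We study this run. Sums without limits range over these $m$ steps. For $\theta\in\mathbb R^n$, write $e_k\doteq y(k)-\theta^T\varphi(k)$.

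*Step 1: two pathwise inequalities.* Suppose that $M_k=1$. Let $\hat e_k\doteq y(k)-\hat\theta_k^T\varphi(k)$ and $d\doteq\theta-\hat\theta_k$. All weights are at least one, so the weighted cost of $\theta$ up to time $k$ is at least $J_{k-1}+d^TS_{k-1}d+\alpha e_k^2$. Since $\hat e_k=e_k+d^T\varphi(k)$, the Cauchy–Schwarz inequality gives

$$\hat e_k^2\le(\alpha^{-1}+g_k)(\alpha e_k^2+d^TS_{k-1}d).$$

As $\hat e_k^2>\rho_k(1+\alpha g_k)$ and $\theta$ is arbitrary, it follows that $J_k-J_{k-1}\ge\alpha\rho_k$. At the other steps $J_k\ge J_{k-1}$. Hence, for every $\theta$,

$$\alpha\sum M_k\rho_k\le J_{2m}\le\alpha\sum M_ke_k^2+\sum_{i=1}^{2m}e_i^2.$$

Summing the identity $\rho_{k+1}-\rho_k=\eta\rho_k(M_k-\epsilon')$, we obtain, for every $\theta$,

$$\rho_{2m+1}+\eta\epsilon'\sum\rho_k\le\rho_{m+1}+\eta\sum M_ke_k^2+\eta^2\epsilon\sum_{i=1}^{2m}e_i^2.\tag{6}$$

Next, $\rho_{k+1}\ge\rho_k(1+\eta)^{M_k}(1-\eta\epsilon')$. Also, $\log(1+\eta)\ge\eta/(1+\eta)$ and $-\log(1-\eta\epsilon')\le(1+\eta)\eta\epsilon'$. If $\rho_{m+1}>0$, taking logarithms therefore gives

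$$\sum M_k\le\frac{\epsilon m}{1+\eta}+\frac{1+\eta}{\eta}\log\frac{\rho_{2m+1}}{\rho_{m+1}}.\tag{7}$$

*Step 2: reliability.* Let $\Lambda^x$ be the quantity $\Lambda_m$ for the $(n+1)$-dimensional process $x$. We claim that

$$\sum M_k\le\frac{\epsilon m}{1+\eta}+\frac2\eta\Big(\min(\Lambda^x,m)+\log\frac3{\eta\epsilon}\Big).\tag{8}$$

This is trivial if $\Lambda^x\ge m$. Otherwise, take $\theta=\hat\theta_{m+1}$. The definition of $\Lambda^x$, applied to the vector $[-\theta^T\ 1]^T$, gives $\sum_{i=1}^{2m}e_i^2\le e^{\Lambda^x}J_m$.

If $J_m>0$, then (6) yields $\rho_{2m+1}\le3\eta e^{\Lambda^x}J_m$, and (8) follows from (2) and (7). If $J_m=0$, then $\theta$ fits all $2m$ observations exactly, so $S_{k-1}(\hat\theta_k-\theta)=0$ at every step. Thus $\hat e_k=0$ whenever $g_k<\infty$, and all $M_k$ vanish. This proves the claim.

The number of misses is at most $\sum M_k+\sum\bar g_k$. We have $m\ge N/2$ and $1/(1+\eta)\le1-\eta/2$. Apply Corollary 1 to $x$ and to $\varphi$. If $C_1$ is large enough in terms of $C_0$, then (4) and (8) give

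$$E\sum(M_k+\bar g_k)\le\epsilon m,\qquad E\sum\bar g_k\le\eta^2\epsilon m.\tag{9}$$

The first inequality proves the bound on reliability.

*Step 3: width.* Fix a deterministic $\theta$. For $c\ge0$ we have $M_ke_k^2\le cM_k+(e_k^2-c)_+$. By (9), therefore, $E\sum M_ke_k^2\le\epsilon mW_\epsilon(\theta)^2$. Moreover,

$$E\rho_{m+1}\le\eta^2\epsilon m\,W_\epsilon(\theta)^2.\tag{10}$$

Taking expectations in (6), we find

$$\frac1mE\sum\rho_k\le(1+\eta)^3(1+3\eta)W_\epsilon(\theta)^2\le(1+\eta)^6W_\epsilon(\theta)^2.$$

By (9), $\frac1mE\sum(1+\alpha\bar g_k)\le1+\eta$. The Cauchy–Schwarz inequality now gives $\frac1mE\sum\gamma_k\le(1+\eta)^4W_\epsilon(\theta)$, and it remains to take the infimum over $\theta$. □

We remark that the result can be put in the two-level form used in [3]. If $\epsilon=\epsilon_1\delta_1$, Markov's inequality shows that, with probability at least $1-\delta_1$, the reliability conditional on $D_N$ and $T$ is at least $1-\epsilon_1$.

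Corollary 1 also applies to point prediction. For arbitrary outputs bounded by $Y$, the unregularized forecaster of [7] has square-loss regret at most $Y^2\sum_{k\le N}\varphi^T(k)S_k^\dagger\varphi(k)$ against all $\theta\in\mathbb R^n$. Each term of this sum is at most $\bar g_k$. For $\nu$-linear regressors, summing (3) over dyadic blocks bounds the expected regret by $O(Y^2n^2\log(2n)\log N)$, with a constant depending only on $\nu$.

## 4 Reliability of IPMs for nonlinear systems with linear regressors

Suppose now that the regressors are delayed or filtered versions of a random input, so that they form a linear process, and that the output is produced by an arbitrary system. The guarantee survives if a positive lower bound on $W_\epsilon$ is supplied. The quality of this bound enters only through a logarithm.

**Theorem 3** *For each $\nu>0$ there is a constant $C_2$ with the following property. Let $\{x(k)\}$ be strictly stationary with $Ey(1)^2<\infty$, and let $\{\varphi(k)\}$ be $\nu$-linear. Let $\epsilon\in(0,1)$, $\eta\in(0,1]$ and $0<\gamma_0\le W_\epsilon$, and start the recursion of Section 2.1 from $\rho_{m+1}=\eta^2\epsilon m\gamma_0^2$. Then (5) holds whenever*

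$$N\ge\frac{C_2}{\eta^2\epsilon}\Big(n^2\log 2n+\log\frac{W_\epsilon}{\gamma_0\eta\epsilon}\Big).$$

**Proof.** Inequalities (6) and (7) do not depend on the initialization, and (10) holds because $\gamma_0\le W_\epsilon$. Taking expectations in (6) and using $M_k\le1$, we get $E\rho_{2m+1}\le4\eta mW_\epsilon^2$. By (7) and Jensen's inequality,

$$E\sum M_k\le\frac{\epsilon m}{1+\eta}+\frac2\eta\log\frac{4W_\epsilon^2}{\eta\epsilon\gamma_0^2}.$$

Together with Corollary 1 for $\varphi$, this gives (9) when $C_2$ is large enough. The rest of the proof of Theorem 2 uses only (6), (9) and (10). □

## 5 A lower bound on the number of observations

For independent data, the sample size in [3] is linear in $n$. The next theorem shows that this is impossible for general linear processes. The cause is the quadratic cost of extrapolating a polynomial, which is well known in approximation theory and in causal filtering [6], [12].

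**Theorem 4** *Let $N\ge n$. Consider all processes $y(k)=\theta^T\varphi(k)+e(k)$, where $\varphi$ is a zero-mean stationary Gaussian process and $e$ is independent standard Gaussian white noise. Suppose that an IPM, possibly randomized, covers $y(N+1)$ with probability at least $1-\epsilon$ for each of them. Then the supremum $\Gamma$ of its mean half-width over these processes satisfies*

$$\Gamma\ge z_\epsilon\exp\Big(\frac{n^2}{2N+1}\Big).$$

All these processes have $W_\epsilon\le\sqrt{z_\epsilon^2+2}$. For fixed $\epsilon$ and $\eta$, condition (4) is therefore optimal up to the factor $\log 2n$.

**Proof.** Let $F_i(t)\doteq a_i\cos(it)+a_i'\sin(it)$, with independent standard Gaussian coefficients, and let $\varphi_i(k)\doteq F_i(\omega k)$ for $i=1,\dots,n$.

The Wronskian of $F_1,\dots,F_n$ at zero is a polynomial in the coefficients. It is not identically zero, because linearly independent analytic functions have a nonzero Wronskian at some point, and a translation only changes the coefficients. Almost surely, then, there are linear combinations $G_s(t)=t^s+O(t^n)$ of the $F_i$, for $0\le s<n$, and $\omega^{-s}G_s(\omega k)\to k^s$ as $\omega\to0$.

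Leverage is invariant under invertible linear changes of the regressors. Hence $1+g_{N+1}$ tends to the ratio $v$ of the Gram determinants of $1,k,\dots,k^{n-1}$ on $N+1$ and on $N$ consecutive points. The monic discrete Chebyshev polynomial of degree $s$ on $N$ points has squared norm $c_s\prod_{l=-s}^s(N+l)$, with $c_s$ independent of $N$. Thus

$$v=\prod_{s=0}^{n-1}\frac{N+1+s}{N-s}\ge\exp\Big(\frac{2n^2}{2N+1}\Big),\tag{11}$$

where we used $\log\frac{1+t}{1-t}\ge2t$ for $0\le t<1$.

Now draw $\theta$ from $\mathcal N(0,\tau^2I)$. Given $D_N$ and $\varphi(N+1)$, the output $y(N+1)$ is Gaussian with variance

$$V=1+\varphi^T(N+1)(S_N+\tau^{-2}I)^{-1}\varphi(N+1).$$

Let $\psi(t)$ be the standard Gaussian measure of $[-t,t]$. This function is increasing and concave, so for $0<v'<v$,

$$1-\epsilon\le\mathrm{Prob}\{V<v'\}+\psi(\Gamma/\sqrt{v'}).$$

Let $\tau\to\infty$, then $\omega\to0$, then $v'\to v$. We obtain $\Gamma\ge z_\epsilon\sqrt v$. □

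Multiplying (11) over $N=m,\dots,2m-1$, with $m\ge n$, gives $\Lambda_m\ge n/2$ in the limit $\omega\to0$. The exponent in Theorem 1 is thus also optimal up to a logarithm.

The same regressors give the example announced in the Introduction. Take $y(k)=F_{n+1}(\omega k)$ and $N>n$. After subtracting a combination of the regressors and rescaling, $y(k)$ tends to $k^n$. The narrowest consistent model of constant width then tends to the unique best uniform approximation of $k^n$ on $\{1,\dots,N\}$ by polynomials of lower degree. Its error attains its maximum modulus with alternating signs at $n+1$ points, so the modulus increases strictly beyond the last of them. The next output is therefore missed with probability tending to one.

Some dependence on the noise law is unavoidable in Theorem 1. Let $\varphi(k)=\sum_{l=0}^L2^l\xi_{k-l}$, where the i.i.d. noise is nonzero with probability $1/L$. As $L\to\infty$, with probability tending to $1/e$ a single impulse acts throughout the record, and then $\Lambda_m\ge m\log4$.

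We have not optimized the constants, and those produced by the proofs are large. We do not know whether the factor $\log 2n$ is needed, or whether the product $n^2/\epsilon$ in (4) is optimal as $\epsilon\to0$.

## A Appendix

This section proves Theorem 1, after three lemmas, and then Proposition 1. The first lemma is Warren's bound [16], in the form given in [10].

**Lemma 1 (Warren)** *A family of $p\ge n$ real polynomials of degree at most $q\ge1$ in $n$ variables takes at most $(8eqp/n)^n$ sign patterns in $\{-,0,+\}^p$.*

We use the following notation. If $V\subset\ell^2$ has orthonormal basis $u_1,\dots,u_d$, let $\zeta_V\doteq(\xi(u_1),\dots,\xi(u_d))$. Then $E\|\zeta_V\|^2\le d$. We take the version of $\xi$ that is linear on $V$, so that $|\xi(v)|\le\|v\|\,\|\zeta_V\|$ for all $v\in V$.

The second lemma gives a lower bound that is uniform in the parameter, with no condition on sizes.

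**Lemma 2** *For each $\nu>0$ there is $C\ge2$ with the following property. Let the noise be $\nu$-regular, let $\delta\in(0,1)$ and $j\ge Cn\log(2n/\delta)$, and let $v_1,\dots,v_j:\mathbb R^n\to\ell^2$ be linear maps. Let $\lambda(a)$ be the least eigenvalue of the Gram matrix of $v_1(a),\dots,v_j(a)$. Then, with probability at least $1-\delta$,*

$$\sum_{t=1}^j\xi(v_t(a))^2\ge\frac{\lambda(a)}2\quad\text{for all }a\in\mathbb R^n.$$

**Proof.** All the vectors $v_t(a)$ lie in a subspace $V$ of dimension $d\doteq nj$. Put $\zeta\doteq\zeta_V$, and let $B(a)$ be the $j\times d$ matrix of their coordinates. It suffices to consider $a$ with $\lambda(a)>0$. For such $a$,

$$\Pi(a)\doteq B^T(BB^T)^{-1}B$$

is an orthogonal projection of rank $j$, and

$$\sum_t\xi(v_t(a))^2=\|B(a)\zeta\|^2\ge\lambda(a)\,\zeta^T\Pi(a)\zeta.$$

The entries of $\Pi(a)$ lie in $[-1,1]$. They have the form $P_{il}(a)/Q(a)$, where $Q=\det BB^T>0$ and all these polynomials have degree at most $2j$. Let $G\doteq\lceil4d^2/\delta\rceil$, and classify the points $a$ by the signs of

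$$P_{il}(a)-\frac sG\,Q(a),\qquad1\le i,l\le d,\quad s=-G,\dots,G.$$

There are at most $11d^4/\delta$ such polynomials. By Lemma 1 and $n\le j$, there are at most $(480j^8/\delta)^n$ classes. Within a class, corresponding entries of $\Pi$ differ by at most $1/G$. Choose one representative $a'$ of each class.

By (1), each representative has $\mathrm{Prob}\{\zeta^T\Pi(a')\zeta\le1\}\le e^{1-\nu j}$. Since $8n\log j\le\nu j/2+8n\log(16n/\nu)$, a large enough $C$ ensures

$$(480j^8/\delta)^n\,e^{1-\nu j}\le\delta/2.$$

Also, $\|\zeta\|^2\le2d/\delta$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, every $a$ and its representative satisfy

$$\zeta^T\Pi(a)\zeta\ge\zeta^T\Pi(a')\zeta-\frac{d\|\zeta\|^2}G\ge\frac12.\qquad\square$$

The third lemma is deterministic. It shows that the same eigenvalue controls extrapolation.

**Lemma 3** *Let $\{v_t\}_{t\in\mathbb Z}$ be vectors in a real Hilbert space such that $\langle v_s,v_t\rangle$ depends only on $s-t$. Let $\lambda$ be the least eigenvalue of the Gram matrix of $v_0,\dots,v_{j-1}$. Then each $v_t$ with $0\le t<4j$ can be written as*

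$$v_t=\sum_{s=0}^{j-1}c_sv_s+r,\qquad\sum_s|c_s|\le32^j,\quad\|r\|\le32^j\sqrt\lambda.$$

**Proof.** By Herglotz's theorem, there is a measure $\mu$ on the unit circle such that $\|\sum_sp_sv_s\|^2=\int|p|^2d\mu$ for every real polynomial $p(z)=\sum_sp_sz^s$. Write $\|p\|_1\doteq\sum_s|p_s|$.

A unit eigenvector for $\lambda$ gives a real polynomial $f$ of degree $d<j$ with $\int|f|^2d\mu=\lambda$. By Parseval's identity, $\max_{|z|=1}|f|\ge1$. Replace each zero $z_0$ of $f$ outside the closed unit disc by $1/\bar z_0$, and let $q$ be the monic polynomial with the resulting zeros. Then $q$ is real, $\|q\|_1\le2^j$, and $|f|=\beta|q|$ on the circle for some constant $\beta$. It follows that $\beta\ge2^{-j}$, and so

$$\int|q|^2d\mu\le4^j\lambda.$$

The statement is trivial for $t<j$. For $t\ge j$, divide:

$$z^t=p(z)q(z)+c(z),\qquad\deg c<d.$$

If $z_1,\dots,z_d$ are the zeros of $q$, then $p$ is the polynomial part of $z^{t-d}\prod_i(1-z_i/z)^{-1}$. Expanding the product and using $|z_i|\le1$ gives $\|p\|_1\le\binom td\le16^j$. Therefore $\|c\|_1\le\|pq\|_1\le32^j$. The vector $r\doteq v_t-\sum_sc_sv_s$ satisfies $\|r\|^2=\int|pq|^2d\mu\le32^{2j}\lambda$. □

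**Proof of Theorem 1.** Let $j\doteq\lceil Cn\log(8n/\delta)\rceil$, with $C$ as in Lemma 2. If $C_0$ is large enough, then $j\le K\le m$. Put $h\doteq\lfloor m/j\rfloor$, so that $jh\le m$ and $4jh\ge2m$. We split the times $1,\dots,4jh$ into the $h$ progressions

$$l+th,\quad0\le t<4j,\qquad l=1,\dots,h.$$

The first $j$ terms of each progression are at most $m$.

For $a\in\mathbb R^n$, let $v_{l,t}(a)\doteq(a^Tb_i(l+th))_i\in\ell^2$, and

$$f_{l,t}(a)\doteq\xi(v_{l,t}(a))=a^T\varphi(l+th).$$

By Definition 2, $\langle v_{l,s}(a),v_{l,t}(a)\rangle$ depends only on $a$ and $s-t$. In particular, the least eigenvalue $\lambda(a)$ of the Gram matrix of $v_{l,0}(a),\dots,v_{l,j-1}(a)$ does not depend on $l$.

Call a progression good if $\sum_{t<j}f_{l,t}(a)^2\ge\lambda(a)/2$ for all $a$. By Lemma 2, each progression fails to be good with probability at most $\delta/4$. By Markov's inequality, at least half of them are good with probability at least $1-\delta/2$. In that case,

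$$a^TS_ma\ge h\lambda(a)/4\quad\text{for all }a.\tag{12}$$

Let $V_l$ be the span of all $v_{l,t}(a)$ with $a\in\mathbb R^n$ and $0\le t<4j$. Its dimension is at most $4nj$. Hence, with probability at least $1-\delta/2$,

$$\sum_{l=1}^h\|\zeta_{V_l}\|^2\le8njh/\delta.\tag{13}$$

Apply Lemma 3 to the sequence $\{v_{l,t}(a)\}_t$. The remainder $r$ lies in $V_l$, so for all $a$ and $0\le t<4j$,

$$f_{l,t}(a)^2\le2\cdot32^{2j}\Big(\sum_{s<j}f_{l,s}(a)^2+\lambda(a)\|\zeta_{V_l}\|^2\Big).$$

Sum over $t$ and $l$. When (12) and (13) hold, both $\lambda(a)$ and $h$ cancel, and

$$a^TS_{2m}a\le8j\cdot32^{2j}\Big(1+\frac{32nj}\delta\Big)\,a^TS_ma\quad\text{for all }a.$$

The factor on the right is at most $e^K$ when $C_0$ is large enough in terms of $\nu$. □

**Proof of Proposition 1.** We first show that, in case (b), a vector $\xi$ of finitely many consecutive noise variables satisfies

$$Ee^{-\xi^TQ\xi}\le e^{-\kappa^2\operatorname{tr}Q/4}\quad\text{whenever }0\preceq Q\preceq\frac{\kappa^2}{32}I.\tag{14}$$

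We use induction on the length of $\xi$, the empty case being trivial. Let $s$ be the last entry and $\tilde\xi$ the others, and write

$$\xi^TQ\xi=\tilde\xi^TQ'\tilde\xi+2(q^T\tilde\xi)s+\lambda s^2.$$

Let $E'$ denote expectation given the past of $s$. The sub-Gaussian bound gives $E's^4\le16$, so

$$E'e^{-2\lambda s^2}\le1-2\lambda\kappa^2+32\lambda^2\le e^{-\lambda\kappa^2}.$$

By the Cauchy–Schwarz inequality,

$$E'e^{-\xi^TQ\xi}\le e^{-\lambda\kappa^2/2}\exp\big(-\tilde\xi^T(Q'-4qq^T)\tilde\xi\big).$$

From $Q\succeq0$ we get $qq^T\preceq\lambda Q'$, so $0\preceq Q'-4qq^T\preceq Q'$. From $Q^2\preceq Q/32$ we get $4\|q\|^2\le\lambda$, so the new matrix has trace at least $\operatorname{tr}Q-2\lambda$. The induction hypothesis now gives (14).

Given orthonormal $v_1,\dots,v_j$, let $U$ be the matrix whose rows are these vectors restricted to $|i|\le L$. Then $UU^T\preceq I$, and $\operatorname{tr}UU^T\to j$ as $L\to\infty$. By bounded convergence, it is enough to prove

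$$Ee^{-\|U\xi\|^2}\le\exp\big(-(\kappa/8)^4\operatorname{tr}UU^T\big).\tag{15}$$

In case (b), this follows from (14) with $Q=(\kappa^2/32)U^TU$.

In case (a), let $\xi'$ be an independent copy of $\xi$, and put $d_i\doteq|\xi_i-\xi_i'|$ and $D\doteq\operatorname{diag}(d_i)$. If $\sigma$ is an independent vector of random signs, then

$$\big(Ee^{-\|U\xi\|^2}\big)^2\le Ee^{-\|U(\xi-\xi')\|^2/2}=Ee^{-\|UD\sigma\|^2/2}.$$

Let $Q$ be obtained from $DU^TUD/2$ by lowering to $1/32$ all eigenvalues above that value. Put $\Delta_i\doteq\min(d_i^2/2,1/32)$. The matrix $U\operatorname{diag}(\Delta_i)U^T$ is dominated by both $UD^2U^T/2$ and $I/32$. By monotonicity of eigenvalues,

$$\operatorname{tr}Q\ge\sum_i\Delta_i\|U_i\|^2,$$

where the $U_i$ are the columns of $U$.

Random signs satisfy (b) with $\kappa=1$. Apply (14) given $D$, and then use the independence of the $d_i$ and the bound $e^{-t}\le1-t/2$ on $[0,1]$. This gives

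$$Ee^{-\|UD\sigma\|^2/2}\le\prod_iEe^{-\Delta_i\|U_i\|^2/4}\le\exp\Big(-\frac18\sum_i\|U_i\|^2E\Delta_i\Big).$$

Finally, $Ed_i\ge\kappa$ and $Ed_i^2\le2$. The Paley–Zygmund inequality gives $\mathrm{Prob}\{d_i\ge\kappa/2\}\ge\kappa^2/8$, hence $E\Delta_i\ge\kappa^4/256$. Taking square roots proves (15). □

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723, 2018.

[2] R.F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

[3] G. Calafiore and M.C. Campi. Interval predictors for unknown dynamical systems: an assessment of reliability. In *41st IEEE Conference on Decision and Control*, Las Vegas, 2002.

[4] M.C. Campi, G. Calafiore, and S. Garatti. Interval predictor models: identification and reliability. *Automatica*, 45:382–392, 2009.

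[5] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[6] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[7] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Algorithmic Learning Theory*, 2019.

[8] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang. No-regret prediction in marginally stable systems. arXiv:2002.02064, 2020.

[9] I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. In *Advances in Neural Information Processing Systems*, 2021.

[10] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[11] Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

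[12] D.M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

[13] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

[14] M. Simchowitz, H. Mania, S. Tu, M.I. Jordan, and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. In *Conference on Learning Theory*, 2018.

[15] V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

[16] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[17] P.S. Zhai, M. Cheng, and W.B. Wu. Valid and efficient split conformal regression for time series. arXiv:2609.33866, 2026.

[18] I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. *IEEE Transactions on Automatic Control*, 2024.

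[19] I. Ziemann, S. Tu, G.J. Pappas, and N. Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
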